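# The Recoverable Dendrogram in Functional-Coefficient Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks what can be learned about the clusters of coefficient functions when the sample is too small to learn all of them. We consider $p$ Hölder continuous coefficients in a fixed number of clusters of comparable size, with centred, weakly correlated sub-Gaussian covariates satisfying an anti-concentration condition. The sample size is $n\sim\gamma p/\log p$, and no sparsity is assumed. The answer is a dendrogram of the true clusters, whose level at $\gamma$ minimises an entropy plus $\gamma$ times a logarithmic within-group diameter. Apart from finitely many critical values of $\gamma$, we construct an estimator that recovers this level exactly. It needs only the Hölder exponent, but requires an exhaustive search. Conversely, for randomly assigned labels and a mild condition on the error density, no procedure can split any group of that level better than chance. For exponent at least $1/2$ the converse holds even when the cluster functions are known; for smaller exponents it holds after an arbitrarily small common perturbation. We obtain the sharp sample size for consistent homogeneity pursuit and the best attainable normalised mutual information. The dendrogram can disagree with the one built from the true $L_1$-distances.

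*Keywords*: All-or-nothing transition, Functional-coefficient models, Hierarchical clustering, Homogeneity, Information criterion, Submodularity.

## 1 Introduction

We study the regression

$$Y_t=\mathbf X_t^\top\boldsymbol\beta(U_t)+\varepsilon_t,\qquad \beta_j(\cdot)=\alpha_{z_j}(\cdot),\qquad t=1,\dots,n,\quad j=1,\dots,p,\tag{1.1}$$

where $\mathbf X_t\in\mathbb R^p$, $U_t\in[0,1]$, and the labels $z_j\in[K]=\{1,\dots,K\}$ define clusters $\mathcal C_k=\{j:z_j=k\}$. The number $K$, the labels and the functions $\alpha_k$ are unknown.

Chen, Li, Wei and Zhang (2019) estimate the clusters by applying complete linkage to the $L_1$-distances between kernel estimates of the $\beta_j$, and cutting the dendrogram with an information criterion. Their consistency theorem requires $p=o(n^{2/5})$. They ask only that two cluster functions differ on a set of positive measure, and allow the difference to shrink with the sample size. Some pairs of clusters may therefore be much harder to separate than others.

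In that method the dendrogram is a computational device. We ask whether the model has a dendrogram of its own. As observations accumulate, which distinctions between clusters become learnable first, and at what sample size? It is not evident that the answer is a hierarchy. Information about the labels might accrue gradually, and a grouping that is useful at one sample size might cut across the best grouping at another.

We show that it is a hierarchy. Suppose that $K$ is fixed, the cluster proportions converge to positive limits, and the $\alpha_k$ are Hölder continuous with known exponent $\kappa\le1/2$. Lipschitz or smoother functions have $\kappa=1/2$. For a partition $\mathcal P$ of $[K]$, let $H(\mathcal P)$ be the entropy of the merged cluster proportions. Let $d_{\mathcal P}(u)$ be the largest difference at $u$ between two functions that $\mathcal P$ merges. With $n\sim\gamma p/\log p$, consider the minimiser $\mathcal P(\gamma)$ of

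$$F_\gamma(\mathcal P)=H(\mathcal P)+\gamma q(\mathcal P),\qquad q(\mathcal P)=\lim_{p\to\infty}\frac{\mathsf E\log\{1+p^\kappa d_{\mathcal P}(U_t)\}}{\log p}.\tag{1.2}$$

Under the design and error conditions of Section 3, we prove the following.

1. Outside at most $K-1$ critical values the minimiser is unique, and it is refined as $\gamma$ grows.
2. At every non-critical $\gamma$, the clusters merged according to $\mathcal P(\gamma)$ can be recovered without a single error, with probability tending to one.
3. For uniformly random labels, nothing finer can be recovered better than chance. When $\kappa<1/2$, this statement involves a small unknown function added to all the $\alpha_k$.

For example, take fixed Lipschitz functions, any two of which differ on a set of positive measure. The sharp sample size for consistent homogeneity pursuit is then

$$n^*=\frac{2p}{\log p}\,\max_{\mathcal P\ne\mathcal O}\frac{H(\mathcal O)-H(\mathcal P)}{\mathsf P\{d_{\mathcal P}(U_t)>0\}},\tag{1.3}$$

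where $\mathcal O$ merges nothing. It depends on where the functions differ, and not on how much they differ.

Two strands of literature are close to this work. The first gives sufficient conditions for recovering the whole partition; see Ke, Fan and Wu (2015) and Behdin et al (2026) for linear models, and Vogt and Linton (2019) for hierarchical clustering of regression curves. To our knowledge, neither a sharp threshold nor a description of partial recovery is available for (1.1).

The second concerns phase transitions in discrete inference. The nearest result is the threshold of order $p/\log p$ for exact recovery in the noiseless pooled data problem, due to El Alaoui et al (2019) and Scarlett and Cevher (2017). Their formula also maximises a ratio of entropy differences, and we borrow from Scarlett and Cevher the device of revealing coarse label information. Reeves, Xu and Zadik (2019) prove an all-or-nothing transition in sparse regression. Luneau, Barbier and Macris (2020) and Lee et al (2025) obtain staircases of such transitions for sparse signals and planted subgraphs. In those models the law of the data given the discrete signal is known, and each step of a staircase reveals a larger subset of the signal. Here the estimator faces unknown functions and distributions, and each step reveals a finer partition.

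Section 2 introduces the criterion and the estimator. Section 3 states the asymptotic theory, Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology

We first define the population criterion, then a preliminary estimator, and finally a correction step. Throughout, $\ell=\log p$ and $\nu=p^{1/2-\kappa}$, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 The population criterion

Let $p_k=|\mathcal C_k|$ and $\pi_k=\lim p_k/p$. For $B\subset[K]$, write $p_B$, $\pi_B$ and $\mathcal C_B$ for the corresponding sums and union. For a partition $\mathcal P$ of $[K]$, define

$$H(\mathcal P)=-\sum_{B\in\mathcal P}\pi_B\log\pi_B,\qquad d_{\mathcal P}(u)=\max_{B\in\mathcal P}\max_{k,k'\in B}|\alpha_k(u)-\alpha_{k'}(u)|,$$

$$\phi(\mathcal P)=\mathsf E\log\{1+p^\kappa d_{\mathcal P}(U_t)\}.$$

Thus $q(\mathcal P)=\lim\phi(\mathcal P)/\ell$. Let $z^{\mathcal P}_j$ be the block of $\mathcal P$ containing $z_j$.

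Informally, describing $z^{\mathcal P}$ costs $pH(\mathcal P)$ nats. Merging according to $\mathcal P$ inflates a residual from order $\nu$ to order $\nu+\sqrt p\,d_{\mathcal P}(U_t)$, which costs $n\phi(\mathcal P)$ nats over the sample. Criterion (1.2) is the total cost per coefficient.

For a labelling $w=(w_1,\dots,w_p)$, the symbols $H(w)$, $H(w\mid z)$ and $I(z;w)$ denote entropy, conditional entropy and mutual information under the empirical distribution of the pairs $(z_j,w_j)$.

### 2.2 An entropy-penalised information criterion

Split the sample into $\mathcal T_1,\mathcal T_2,\mathcal T_3$, with $|\mathcal T_2|=|\mathcal T_3|=n_2=\lfloor n/\ell\rfloor$ and $|\mathcal T_1|=n_1=n-2n_2$. Divide $[0,1]$ into $M=\lceil p/\ell^5\rceil$ equal bins. Let $\mathcal A$ consist of the functions that are constant on each bin, with values in $\{i/p:i\in\mathbb Z,\ |i|\le p\ell\}$.

A *candidate* is a pair $(w,a)$, where $w$ maps $[p]$ onto $[J]$ for some $J\le\ell$, and $a\in\mathcal A^J$. Its coefficient functions are $\beta_j^{w,a}=a_{w_j}$. Let $(\tilde w,\tilde a)$, with $\tilde J$ clusters, minimise

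$$\mathsf{IC}(w,a)=\sum_{t\in\mathcal T_1}\log\left\{1+\frac{|Y_t-\mathbf X_t^\top\boldsymbol\beta^{w,a}(U_t)|}{\nu}\right\}+pH(w)+Jn\sqrt\ell.\tag{2.1}$$

This is a two-part description length in the sense of Barron and Cover (1991). The entropy penalty follows minimum-entropy decoding (Csiszár and Körner, 2011; Jalali and Poor, 2017). The logarithm is applied to each residual separately, so that observations where the merged functions agree remain useful even when the others are fitted badly.

### 2.3 Correction of the remaining labels

For $u\in[0,1]$, let $\tau(u)$ be $\nu\ell^3$ plus the median absolute residual of $(\tilde w,\tilde a)$ over the observations of $\mathcal T_2$ in the bin of $u$. The median of an empty set is taken to be zero.

Let $\mathbb B$ be the set of labellings in $[\tilde J]^p$ that differ from $\tilde w$ in at most $p/\ell^4$ places. For $w,w'\in\mathbb B$ that differ in $r\ge1$ places, put

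$$\boldsymbol\Delta=\boldsymbol\beta^{w,\tilde a}-\boldsymbol\beta^{w',\tilde a},\qquad W=\left\{u:\|\boldsymbol\Delta(u)\|\ge\ell^2\tau(u)\sqrt{r/p}\right\},$$

$$S(w,w')=\sum_{t\in\mathcal T_3:\,U_t\in W}\frac{\{Y_t-\mathbf X_t^\top\boldsymbol\beta^{w',\tilde a}(U_t)\}^2-\{Y_t-\mathbf X_t^\top\boldsymbol\beta^{w,\tilde a}(U_t)\}^2}{\|\boldsymbol\Delta(U_t)\|^2}.\tag{2.2}$$

Since $S(w',w)=-S(w,w')$, at most one $w\in\mathbb B$ has $S(w,w')>0$ for all other $w'\in\mathbb B$. Let $\hat w$ be this labelling if it exists, and $\tilde w$ otherwise. The estimator $\hat{\mathcal C}$ is the partition of $[p]$ induced by $\hat w$. Selection by pairwise tests is in the spirit of Birgé (2006).

## 3 Asymptotic theorems

All limits are taken as $p\to\infty$, and the constants in the assumptions do not depend on $p$.

**Assumption 1.** *The triples $(U_t,\mathbf X_t,\varepsilon_t)$ are i.i.d. The density of $U_t$ is bounded away from zero and infinity on $[0,1]$. The error is independent of $(U_t,\mathbf X_t)$ and has a fixed distribution with finite second moment.*

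**Assumption 2.** *Given $U_t=u$, the following hold for all $u$.*

*(i) $\mathbf X_t$ has mean zero and covariance $\boldsymbol\Sigma(u)$, with $\lambda_{\min}(\boldsymbol\Sigma(u))\ge c_0>0$ and $\max_i\sum_j|\Sigma_{ij}(u)|\le C_0$. Moreover, $\mathsf E\{\exp(\mathbf X_t^\top v)\mid U_t=u\}\le\exp(C_0\|v\|^2)$ for all $v$.*

*(ii) For all $v\ne0$, $y\in\mathbb R$ and $r\ge0$,*
$$\mathsf P(|\mathbf X_t^\top v-y|\le r\mid U_t=u)\le C_0(r+\|v\|_\infty)/\|v\|.$$

**Assumption 3.** *(i) $K\ge2$ is fixed and $p_k/p\to\pi_k>0$.*

*(ii) The functions $\alpha_k$ may depend on $p$. They satisfy $|\alpha_k|\le L$ and $|\alpha_k(u)-\alpha_k(u')|\le L|u-u'|^\kappa$, where $\kappa\in(0,1/2]$ is known.*

*(iii) The limits $q(\mathcal P)$ in (1.2) exist.*

**Remark 1.** Assumption 2(ii) holds for Gaussian covariates satisfying (i). By the Berry–Esseen inequality, it also holds for conditionally independent covariates satisfying (i), including centred dummy variables. Assumption 2 is stronger than the design conditions of Chen et al (2019). Assumption 3(iii) always holds along a subsequence. For fixed functions, dominated convergence gives

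$$q(\mathcal P)=\kappa\,\mathsf P\{d_{\mathcal P}(U_t)>0\}.\tag{3.1}$$

We call the clusters *separated* if $q(\mathcal P)>0$ for every $\mathcal P\ne\mathcal O$. For fixed functions, this says that any two of them differ on a set of positive measure.

**Theorem 1.** *Under Assumption 3, there are $m\le K-1$, numbers $0=\gamma_0<\gamma_1<\dots<\gamma_m<\gamma_{m+1}=\infty$, and partitions $\mathcal P_0=\{[K]\},\mathcal P_1,\dots,\mathcal P_m$, each strictly finer than the one before, such that $\mathcal P_i$ is the unique minimiser of $F_\gamma$ for $\gamma_i<\gamma<\gamma_{i+1}$. If the clusters are separated, then $\mathcal P_m=\mathcal O$ and*

$$\gamma_m=\gamma^*:=\max_{\mathcal P\ne\mathcal O}\frac{H(\mathcal O)-H(\mathcal P)}{q(\mathcal P)}.\tag{3.2}$$

**Remark 2.** We call this chain the *recoverable dendrogram*, and $\gamma_1,\dots,\gamma_m$ its *critical values*. Once $F_\gamma$ is shown to be submodular, nestedness follows by the argument of Topkis (1978). The same mechanism underlies the principal sequence of partitions (Narayanan, 1991), which Chan et al (2016) use to cluster random variables by a different criterion.

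**Assumption 4.** *$n\log p/p\to\gamma$, where either $\gamma\in(0,\infty)$ is not critical, or $\gamma=\infty$ and the clusters are separated. In the latter case we set $\mathcal P(\infty)=\mathcal O$.*

**Theorem 2.** *Under Assumptions 1–4,*

$$\mathsf P\left(\hat{\mathcal C}=\{\mathcal C_B:B\in\mathcal P(\gamma)\}\right)\to1.\tag{3.3}$$

**Remark 3.** Theorem 2 holds along every sequence of labellings and functions satisfying Assumption 3. It is therefore uniform over labellings with given cluster sizes. It is also uniform over common shifts $\alpha_k+g$ with $g$ in a ball of the $\kappa$-Hölder norm, because such shifts leave $q$ unchanged. The estimator does not use $K$, the proportions, $q$, $\boldsymbol\Sigma(\cdot)$ or the error distribution.

For the converse we need one more condition, which holds for every bounded unimodal density.

**Assumption 5.** *The error has a density $f$ with $f(y)\le C_0/(1+|y|)$.*

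Fix any $\delta>0$. If $\kappa=1/2$, set $g\equiv0$. If $\kappa<1/2$, set

$$g(u)=\delta p^{-\kappa}\sum_{b=1}^p\theta_b\,\psi(pu-b+1),\qquad\psi(x)=\max\{\min(x,1-x),0\},\tag{3.4}$$

with $\theta_b$ independent and uniform on $[-1,1]$. Then $|g|\le\delta p^{-\kappa}$ and $|g(u)-g(u')|\le\delta\min(p^{-\kappa},p^{1-\kappa}|u-u'|)\le\delta|u-u'|^\kappa$.

In the *random-label model*, $z$ is uniform over the labellings with cluster sizes $p_1,\dots,p_K$, and $\beta_j=\alpha_{z_j}+g$. Here $z$, $g$ and $(U_t,\mathbf X_t,\varepsilon_t)_{t\le n}$ are independent.

**Theorem 3.** *Suppose that Assumptions 1–5 hold with $\gamma<\infty$, and consider the random-label model. Let $\hat S\subset[p]$ be any set computed from the data, possibly with knowledge of $\alpha_1,\dots,\alpha_K$, of all distributions and of $z^{\mathcal P(\gamma)}$. Then, for every $B\in\mathcal P(\gamma)$ and $k\in B$,*

$$|\hat S\cap\mathcal C_k|=\frac{\pi_k}{\pi_B}\,|\hat S\cap\mathcal C_B|+o_P(p).\tag{3.5}$$

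**Remark 4.** Within each block, every data-driven selection thus has the composition of a random sample. When $\kappa=1/2$ the cluster functions are fully known in Theorem 3, so neither further smoothness nor knowledge of the functions improves on Theorem 2. When $\kappa<1/2$, Theorems 2 and 3 match in the local minimax sense, over an arbitrarily small Hölder ball of common shifts.

Chen et al (2019) assess an estimated labelling $w$ by its normalised mutual information, $\mathsf{NMI}(w)=2I(z;w)/\{H(z)+H(w)\}$. We can now identify its optimal value.

**Corollary 1.** *Suppose that Assumptions 1–3 and 5 hold, that $n\log p/p\to\gamma>0$, and consider the random-label model.*

*(i) If $\gamma$ is finite and not critical, then every estimator $w$, with any number of clusters, satisfies*

$$\mathsf{NMI}(w)\le\frac{2H(\mathcal P(\gamma))}{H(\mathcal O)+H(\mathcal P(\gamma))}+o_P(1),\tag{3.6}$$

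*and $\hat w$ attains equality.*

*(ii) Let the clusters be separated. If $\gamma>\gamma^*$, then $\hat{\mathcal C}$ equals the true partition with probability tending to one. If $\gamma<\gamma^*$, then every estimator equals it with probability tending to zero.*

## 4 Examples

We assume throughout that the design and error conditions of Section 3 hold.

**Example 4.1 (a single transition).** Suppose that the functions are fixed and any two differ almost everywhere. Then $q(\mathcal P)=\kappa$ for all $\mathcal P\ne\mathcal O$, and recovery jumps from nothing to everything at

$$n=\frac{pH(\mathcal O)}{\kappa\log p}.$$

The five functions in the simulations of Chen et al (2019) are of this kind. With equal cluster sizes and $p\to\infty$, their threshold is $2p\log5/\log p$. If all functions are multiplied by $p^{-\zeta}$ with $0<\zeta<\kappa$, then $\kappa$ is replaced by $\kappa-\zeta$ in the threshold.

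**Example 4.2 (disagreement with linkage).** Let $U_t$ be uniform, $\kappa=1/2$ and $\pi_1=\pi_2=\pi_3=1/3$, and take

$$\alpha_1\equiv0,\qquad\alpha_2(u)=2048\,(1/4-u)_+^3,\qquad\alpha_3\equiv-1/10.$$

The $L_1$-distances for the pairs $(1,3)$, $(1,2)$ and $(2,3)$ are $0.1$, $2$ and $2.1$. Complete linkage on the true distances therefore has $\{\{1,3\},\{2\}\}$ as its middle level.

In contrast, $q(\{\{1,2\},\{3\}\})=1/8$, while $q=1/2$ for every other partition except $\mathcal O$. The critical values are

$$\gamma_1=\tfrac83\left(\log3-\tfrac23\log2\right)\approx1.70,\qquad\gamma_2=\tfrac{16}3\log2\approx3.70.$$

Between them, $\mathcal C_3$ is recovered exactly. Yet $\mathcal C_1$ cannot be told from $\mathcal C_2$ better than chance, although these two are twenty times further apart than $\mathcal C_1$ and $\mathcal C_3$. The optimal NMI takes the successive values $0$, about $0.73$, and $1$.

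**Example 4.3 (pairwise distances do not determine the threshold).** Keep $U_t$, $\kappa$ and the proportions of Example 4.2. A *bump* on an interval is a horizontally rescaled copy of one fixed smooth function that is positive in the interior and zero outside. Consider two configurations.

- On three disjoint intervals of length $1/6$, the vector $(\alpha_1,\alpha_2,\alpha_3)$ is a bump times $(0,1,2)$, $(1,2,0)$ and $(2,0,1)$, respectively. It is zero elsewhere.
- Each $\alpha_k$ is a bump on an interval of length $1/6$ plus twice a bump on an interval of length $1/12$. All six intervals are disjoint.

For each pair, $|\alpha_k(U_t)-\alpha_{k'}(U_t)|$ has the same distribution in both configurations. Nevertheless, (3.1) and (3.2) give $\gamma^*=4\log3$ in the first and $\gamma^*=\frac83\log3$ in the second.

## 5 Conclusion

Under the conditions of Section 3, a functional-coefficient model with clustered coefficients reveals its structure one level of a dendrogram at a time. The levels and the sample sizes at which they appear are given by (1.2).

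The results are first-order and information-theoretic. The estimator searches exponentially many labellings, and its logarithmic tuning factors are chosen for the proofs. We make no claim about its performance at moderate $p$, about polynomial-time attainability, or about recovery at the critical values.

## Appendix: Proofs of the asymptotic theorems

Below, $c$ and $C$ are positive constants that may change between lines, and $p$ is sufficiently large. Assumption 4 gives $n\ge cp/\ell$.

The *table* of a labelling $w$ is $N_{ki}=|\{j:z_j=k,\ w_j=i\}|$. We use the standard bounds that a multinomial coefficient with total $s$, at most $K$ cells and empirical entropy $h$ is at least $(s+1)^{-K}e^{sh}$, and that with any number of cells it is at most $e^{sh}$. In particular, at most $\exp\{pH(w\mid z)\}$ labellings have the same table as $w$.

**Proof of Theorem 1.** Let $\mathcal P\wedge\mathcal Q$ be the coarsest common refinement of two partitions, and $\mathcal P\vee\mathcal Q$ their finest common coarsening.

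Draw $k$ from $\pi$, and let $B$ and $B'$ be its blocks in $\mathcal P$ and $\mathcal Q$. The pair $(B,B')$ has entropy $H(\mathcal P\wedge\mathcal Q)$. The block of $k$ in $\mathcal P\vee\mathcal Q$ is a function of $B$ and also of $B'$, so its entropy is at most their mutual information. Hence

$$H(\mathcal P\wedge\mathcal Q)+H(\mathcal P\vee\mathcal Q)\le H(\mathcal P)+H(\mathcal Q).$$

The same inequality holds for $q$, because $d_{\mathcal P\wedge\mathcal Q}\le\min(d_{\mathcal P},d_{\mathcal Q})$ and $d_{\mathcal P\vee\mathcal Q}\le K\max(d_{\mathcal P},d_{\mathcal Q})$. Thus $F_\gamma$ is submodular. Note also that proper refinement strictly increases $H$ and does not increase $q$.

Let $\gamma<\gamma'$, let $\mathcal P$ minimise $F_\gamma$, let $\mathcal Q$ minimise $F_{\gamma'}$, and put $\mathcal R=\mathcal P\wedge\mathcal Q$. Submodularity and the optimality of $\mathcal P$ give $F_\gamma(\mathcal R)\le F_\gamma(\mathcal Q)$. Together with the optimality of $\mathcal Q$, this yields

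$$\gamma'\{q(\mathcal Q)-q(\mathcal R)\}\le H(\mathcal R)-H(\mathcal Q)\le\gamma\{q(\mathcal Q)-q(\mathcal R)\}.$$

Since $q(\mathcal Q)\ge q(\mathcal R)$, all three terms vanish. So $\mathcal R=\mathcal Q$, that is, $\mathcal Q$ refines $\mathcal P$.

The function $\gamma\mapsto\min_{\mathcal P}F_\gamma(\mathcal P)$ is concave and piecewise linear. Let $\gamma_1,\dots,\gamma_m$ be its kinks. A minimiser at an interior point of a linear piece is a minimiser on the whole piece. Two such minimisers therefore refine each other, and so coincide. Successive minimisers are distinct and nested, which gives $m\le K-1$.

Only $\{[K]\}$ has zero entropy, so it is the first minimiser. Finally $q(\mathcal O)=0$, so under separation $\mathcal O$ is the unique minimiser exactly when $\gamma>\gamma^*$. □

The next two propositions are used for both Theorem 2 and Theorem 3.

**Proposition 1.** *Under Assumption 2(ii), for $\|v\|_\infty\le2\ell$, $\lambda\ge1$ and all $y$ and $u$,*

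$$\mathsf E\left[\frac1{\lambda+|\mathbf X_t^\top v+y|}\,\Big|\,U_t=u\right]\le\frac{C\ell}{\lambda+\|v\|}.$$

**Proof.** The claim is trivial if $\|v\|\le\lambda$. Otherwise, the expectation equals

$$\int_0^\infty\frac{\mathsf P(|\mathbf X_t^\top v+y|\le r\mid U_t=u)}{(\lambda+r)^2}\,dr\le\frac{C_0}{\|v\|}\int_0^{\|v\|}\frac{r+2\ell}{(1+r)^2}\,dr+\frac1{\|v\|}\le\frac{C\ell}{\|v\|},$$

since $\log(1+\|v\|)\le\ell$. □

For $w\in[J]^p$, form a bipartite graph by joining $k\in[K]$ to $i\in[J]$ when $N_{ki}\ge p/\ell^6$. Let $\mathcal Q(w)$ be the partition of $[K]$ induced by its connected components. It depends on $w$ only through the table.

**Proposition 2.** *Suppose that Assumption 3(i) holds. Let $w\in[J]^p$ with $J\le\ell$, and write $\mathcal Q=\mathcal Q(w)$.*

*(i) There is a surjection $\chi:[J]\to\mathcal Q$ such that $\chi(w_j)=z_j^{\mathcal Q}$ for all but at most $Kp/\ell^5$ indices $j$.*

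*(ii) $I(z;w)\ge H(z^{\mathcal Q})-\ell^{-4}$.*

*(iii) For all $u$ and all real $a_1,\dots,a_J$,*
$$\sqrt p\,d_{\mathcal Q}(u)\le2K\ell^3\Big[\sum_j\{\alpha_{z_j}(u)-a_{w_j}\}^2\Big]^{1/2}.$$

**Proof.** Each $k$ has a neighbour, because $p_k/J\ge p/\ell^6$. Let $\chi(i)$ be the block containing the neighbours of $i$, chosen arbitrarily if $i$ has none. Then $\chi$ is onto, and $\chi(w_j)=z_j^{\mathcal Q}$ whenever $(z_j,w_j)$ is an edge. The non-edges account for at most $KJp/\ell^6$ indices. This proves (i).

By (i) and Fano's inequality, $H(z^{\mathcal Q}\mid w)\le C\ell^{-5}\log\ell$. Since $I(z;w)\ge I(z^{\mathcal Q};w)$, (ii) follows.

For (iii), call the square root $e$. Every edge satisfies $|\alpha_k(u)-a_i|\le\ell^3e/\sqrt p$, and two members of a block are joined by a path with at most $2K$ edges. □

For a candidate $(w,a)$, define

$$e(u)=\|\boldsymbol\beta(u)-\boldsymbol\beta^{w,a}(u)\|,\qquad\Phi(w,a)=\mathsf E\log\{1+e(U_t)/\nu\},$$

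and let $R_t$ denote its residuals. Since $\sqrt p/\nu=p^\kappa$, Proposition 2(iii) gives

$$\Phi(w,a)\ge\phi(\mathcal Q(w))-C\log\ell.\tag{A.1}$$

**Proposition 3.** *Under Assumptions 1–4, with probability tending to one, all candidates satisfy*

$$\mathsf{IC}(w,a)\ge pI(z;w)+n_1\Phi(w,a)+Jn\sqrt\ell-Cn\log\ell.$$

**Proof.** The number of triples $(J,N,a)$ is at most

$$\ell\,(p+1)^{K\ell}(2p\ell+1)^{M\ell}\le\exp(Cp/\ell^3).\tag{A.2}$$

For a fixed candidate, Proposition 1 and independence show that

$$\mathsf E\prod_{t\in\mathcal T_1}\frac{\nu+e(U_t)}{\nu+|R_t|}\le(C\ell)^{n_1}.$$

By Markov's inequality, outside an event of probability $\exp\{-pH(w\mid z)-n\}$,

$$\sum_{t\in\mathcal T_1}\log(1+|R_t|/\nu)\ge\sum_{t\in\mathcal T_1}\log\{1+e(U_t)/\nu\}-pH(w\mid z)-Cn\log\ell.$$

Summing the exceptional probabilities over the labellings with a given table gives at most $e^{-n}$. By (A.2), the inequality therefore holds for all candidates with probability tending to one.

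The function $e(\cdot)$ depends only on $(J,N,a)$, and $0\le\log\{1+e(u)/\nu\}\le\ell$. By Hoeffding's inequality, the sum on the right is at least $n_1\Phi(w,a)-n_1\log\ell$, except with probability

$$\exp\{-2n_1(\log\ell)^2/\ell^2\}\le\exp\{-cp(\log\ell)^2/\ell^3\}.$$

A second union bound using (A.2), and the identity $H(w)-H(w\mid z)=I(z;w)$, complete the proof. □

**Proof of Theorem 2.** Write $\mathcal P=\mathcal P(\gamma)$. Each step below holds with probability tending to one.

*Step 1: the preliminary estimator finds the right level.* Choose a representative $k(B)$ in each $B\in\mathcal P$. Consider the candidate with labels $z^{\mathcal P}$ whose function $a_B$ equals, on each bin, the midpoint value of $\alpha_{k(B)}$ rounded to the grid. Because

$$\sqrt p\,M^{-\kappa}\le\nu\ell^{5/2},\tag{A.3}$$

its error satisfies $e(u)\le\sqrt p\,d_{\mathcal P}(u)+C\nu\ell^{5/2}$.

We have $\mathsf E(R_t^2\mid U_t)\le C\{1+e(U_t)\}^2$. Hence $\log(1+|R_t|/\nu)$ has mean at most $\phi(\mathcal P)+C\log\ell$, by Jensen's inequality, and second moment $O(\ell^2)$. By Chebyshev's inequality, the criterion of this candidate is at most

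$$pH(z^{\mathcal P})+n_1\phi(\mathcal P)+|\mathcal P|n\sqrt\ell+Cn\log\ell.$$

Let $\mathcal Q=\mathcal Q(\tilde w)$, and let $\tilde e$ and $\tilde\Phi$ refer to $(\tilde w,\tilde a)$. Propositions 2(ii) and 3 give

$$pH(z^{\mathcal Q})+n_1\tilde\Phi+\tilde Jn\sqrt\ell\le pH(z^{\mathcal P})+n_1\phi(\mathcal P)+|\mathcal P|n\sqrt\ell+Cn\log\ell.\tag{A.4}$$

Apply (A.1), drop the nonnegative term in $\tilde J$, and divide by $n\ell$. With $1/\infty=0$, we obtain

$$H(\mathcal Q)/\gamma+q(\mathcal Q)\le H(\mathcal P)/\gamma+q(\mathcal P)+o(1).$$

There are finitely many partitions, and the minimiser is unique by Assumption 4. So $\mathcal Q=\mathcal P$.

Now (A.1) and (A.4) imply $\tilde J\le|\mathcal P|+o(1)$. Hence the map $\chi$ of Proposition 2(i) is a bijection, and we use it to index the estimated clusters by the blocks of $\mathcal P$. Returning once more to (A.4), we get

$$\tilde\Phi\le\phi(\mathcal P)+C\log\ell.\tag{A.5}$$

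The labellings $\tilde w$ and $z^{\mathcal P}$ differ in at most $Kp/\ell^5$ places, so $z^{\mathcal P}\in\mathbb B$. For $k\in B$, at least $p_k/2$ indices have $z_j=k$ and $\tilde w_j=B$. Therefore

$$|\alpha_k(u)-\tilde a_B(u)|\le C\tilde e(u)/\sqrt p\qquad\text{for all }u\text{ and }k\in B.\tag{A.6}$$

If $|\mathcal P|=1$, the proof is complete. Otherwise we condition on $\mathcal T_1$ and continue.

*Step 2: the fitted functions are separated.* Let $\mathcal R$ be obtained by merging two blocks $B,B'$ of $\mathcal P$. Then $q(\mathcal R)>q(\mathcal P)$. For finite $\gamma$, this follows from $F_\gamma(\mathcal R)>F_\gamma(\mathcal P)$ and $H(\mathcal R)<H(\mathcal P)$. For $\gamma=\infty$ it is assumed. Let $3\eta>0$ be the smallest of these gaps, and put

$$G_{BB'}(u)=\frac{\sqrt p\,|\tilde a_B(u)-\tilde a_{B'}(u)|}{\nu+\tilde e(u)}.$$

By (A.6), $d_{\mathcal R}\le|\tilde a_B-\tilde a_{B'}|+C\tilde e/\sqrt p$, so

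$$1+p^\kappa d_{\mathcal R}\le C(1+G_{BB'})(1+\tilde e/\nu).$$

Taking logarithms and expectations and using (A.5) gives $\mathsf E\log\{1+G_{BB'}(U_t)\}\ge2\eta\ell$, where $U_t$ is a new observation. Since $\log(1+G_{BB'})\le\ell$, it follows that

$$\mathsf P\{G_{BB'}(U_t)\ge p^\eta-1\}\ge\eta.\tag{A.7}$$

*Step 3: the local scale is estimated up to constants.* We show that

$$c\{\nu\ell^3+\tilde e(u)\}\le\tau(u)\le C\{\nu\ell^3+\tilde e(u)\}\qquad\text{for all }u.\tag{A.8}$$

Each bin contains at least $c\ell^3$ observations of $\mathcal T_2$, by the binomial Chernoff bound and a union bound. By (A.3), $\tilde e$ varies by at most $L\nu\ell^{5/2}$ on a bin. Let $\bar e$ be its supremum there.

Given the index values, Chebyshev's inequality shows that each absolute residual in the bin exceeds $C(1+\bar e)$ with probability at most $1/4$.

If $\bar e\le\nu\ell^3$, the lower bound in (A.8) is immediate. Otherwise $\tilde e\ge\bar e/2$ on the bin. Assumption 2(ii) then shows that each absolute residual is below $c\bar e$ with probability at most $C(c\bar e+2\ell)/\bar e$. This is at most $1/4$ for small $c$.

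By Hoeffding's inequality, the median obeys the corresponding bounds except with probability $2e^{-c\ell^3}$. A union bound over the $M$ bins proves (A.8).

*Step 4: the true labels win every comparison.* Condition also on $\mathcal T_2$. Take $w=z^{\mathcal P}$ and $w'\in\mathbb B$ differing from it in $r$ places, so that $1\le r\le2p/\ell^4$. Put $A=\ell^{-2}\sqrt{p/r}\ge2^{-1/2}$. Then $W=\{\|\boldsymbol\Delta\|\ge\tau/A\}$.

Some pair $B\ne B'$ has $(w_j,w'_j)=(B,B')$ for at least $r/K^2$ indices. Hence $\|\boldsymbol\Delta\|\ge\sqrt r\,|\tilde a_B-\tilde a_{B'}|/K$. By (A.8), $\tau\le C\ell^3(\nu+\tilde e)$. So $W$ contains the set in (A.7), and $\mathsf P(U_t\in W)\ge\eta$.

Let $\mathbf b=\boldsymbol\beta-\boldsymbol\beta^{w,\tilde a}$. By (A.6) and (A.8), $\|\mathbf b\|_\infty\le C\tau/\sqrt p$ and $\|\mathbf b\|\le C\tau$. Suppressing the argument $U_t$, we have $S(w,w')=\sum_{t\in\mathcal T_3}(Z_t+V_t)$, where both terms are zero for $U_t\notin W$, and otherwise

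$$Z_t=\frac{(\mathbf X_t^\top\boldsymbol\Delta)^2+2(\mathbf X_t^\top\boldsymbol\Delta)(\mathbf X_t^\top\mathbf b)}{\|\boldsymbol\Delta\|^2},\qquad V_t=\frac{2\varepsilon_t\mathbf X_t^\top\boldsymbol\Delta}{\|\boldsymbol\Delta\|^2}.$$

The vector $\boldsymbol\Delta$ has at most $r$ nonzero entries. On $W$, the row-sum bound in Assumption 2(i) therefore gives

$$\frac{|\boldsymbol\Delta^\top\boldsymbol\Sigma\mathbf b|}{\|\boldsymbol\Delta\|^2}\le\frac{C_0\sqrt r\,\|\mathbf b\|_\infty}{\|\boldsymbol\Delta\|}\le CA\sqrt{r/p}=C\ell^{-2}.$$

Thus $\mathsf EZ_t\ge\eta c_0/2$.

A product of sub-Gaussian variables is sub-exponential, so $Z_t$ has sub-exponential norm at most $C(1+A)\le CA$. Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) bounds the probability that a mean of $n_2$ such variables falls $x$ below its expectation by $2\exp\{-cn_2\min(x^2/A^2,x/A)\}$. Consequently,

$$\mathsf P\Big(\sum_tZ_t\le n_2\eta c_0/4\Big)\le2\exp(-cn_2/A^2).$$

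The event $\sum_{t\in\mathcal T_3}\varepsilon_t^2\le n_2\ell$ does not depend on $w'$, and its probability tends to one. On this event, given the $U_t$ and $\varepsilon_t$, the sum $\sum_tV_t$ is centred and sub-Gaussian. Its variance factor is at most $Cn_2\ell A^2/\inf_u\tau(u)^2\le Cn_2A^2$. So it is below $-n_2\eta c_0/4$ with probability at most $\exp(-cn_2/A^2)$.

Finally, $n_2/A^2=n_2r\ell^4/p\ge cr\ell^2$, and there are at most $(Kp)^r$ choices of $w'$ at distance $r$. Since $\sum_{r\ge1}(Kp)^re^{-cr\ell^2}\to0$, we have $S(w,w')>0$ for all $w'$ simultaneously. Hence $\hat w=z^{\mathcal P}$. □

**Proof of Theorem 3.** Write $\mathcal P=\mathcal P(\gamma)$ and $\beta_j^w=\alpha_{w_j}$, and let $\mathbf 1$ be the vector of ones. Here $n=O(p/\ell)$, so $n\log\ell=o(p)$.

*Step 1: the posterior distribution.* Reveal $z^{\mathcal P}$. When $\kappa<1/2$, also reveal $\theta_b$ for every cell $[(b-1)/p,b/p)$ containing at least two of the $U_t$. Let $\mathcal F$ be generated by this information and all the $(U_t,\mathbf X_t)$.

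Given $\mathcal F$, the labelling $z$ is uniform on the set $\Omega$ of labellings $w$ with cluster sizes $p_1,\dots,p_K$ and $w^{\mathcal P}=z^{\mathcal P}$. Moreover,

$$\log|\Omega|=p\{H(z)-H(z^{\mathcal P})\}+O(\ell).\tag{A.9}$$

Given $\mathcal F$ and $z$, the responses are independent. The posterior $\Pi$ is thus proportional on $\Omega$ to

$$\mathcal L(w)=\prod_{t=1}^nf_t\{Y_t-\mathbf X_t^\top\boldsymbol\beta^w(U_t)\},$$

where the $\mathcal F$-measurable densities $f_t$ are as follows.

- If $\kappa=1/2$, then $f_t=f$.
- If $\kappa<1/2$ and $U_t$ shares its cell, then $f_t$ is a translate of $f$.
- If $\kappa<1/2$ and $U_t$ is alone in cell $b$, then $f_t$ is the convolution of $f$ with the uniform law on $[-\omega_t,\omega_t]$. Here $\omega_t=\delta p^{-\kappa}\psi_t|\mathbf X_t^\top\mathbf 1|$ and $\psi_t=\psi(pU_t-b+1)$.

In the last case,

$$f_t(y)\le C/(1+\omega_t+|y|).\tag{A.10}$$

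Indeed, $f_t\le\min\{C_0,1/(2\omega_t)\}$ everywhere, and $f_t(y)\le C_0/(1+|y|/2)$ when $|y|>2\omega_t$.

For each partition $\mathcal Q$, Chebyshev's inequality gives

$$\Lambda(\mathcal Q):=\sum_{t=1}^n\log\{\nu+\sqrt p\,d_{\mathcal Q}(U_t)\}=n\log\nu+p\gamma q(\mathcal Q)+o_P(p).\tag{A.11}$$

*Step 2: a lower bound on the normalising constant.* With representatives $k(B)$ as before, define

$$m_t=\sum_jX_{tj}\,\alpha_{k(z_j^{\mathcal P})}(U_t),\qquad s_t=\nu+\sqrt p\,d_{\mathcal P}(U_t),$$

$$Q(y)=\prod_{t=1}^n\frac1{2s_t}\left(1+\frac{|y_t-m_t|}{s_t}\right)^{-2}.$$

Then $Q$ is an $\mathcal F$-measurable probability density on $\mathbb R^n$. Since $\|g(u)\mathbf 1\|\le\delta\nu$, we have $\mathsf E(|Y_t-m_t|/s_t)\le C$. Hence $\log Q(Y)=-\Lambda(\mathcal P)-O_P(n)$.

The average $\bar{\mathcal L}=|\Omega|^{-1}\sum_{w\in\Omega}\mathcal L(w)$ is the conditional density of $Y$ given $\mathcal F$, evaluated at $Y$. So $\mathsf E\{Q(Y)/\bar{\mathcal L}\}\le1$, and $\bar{\mathcal L}\ge Q(Y)/p$ with probability at least $1-1/p$. With (A.9), this gives

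$$\log\sum_{w\in\Omega}\mathcal L(w)\ge p\{H(z)-H(z^{\mathcal P})\}-\Lambda(\mathcal P)-o_P(p).\tag{A.12}$$

*Step 3: an upper bound for each table.* Let $\mathcal H$ be generated by $z$, $g$ and all the $U_t$. Fix $w\in\Omega$, and put $v_t=\boldsymbol\beta^z(U_t)-\boldsymbol\beta^w(U_t)$. The $t$-th factor of $\mathcal L(w)$ is

$$\mathcal L_t=f_t[\mathbf X_t^\top\{v_t+g(U_t)\mathbf 1\}+\varepsilon_t].$$

Given $\mathcal H$, it depends only on $(\mathbf X_t,\varepsilon_t)$, so the factors are conditionally independent. Since $w$ and $z$ have the same cluster sizes, $v_t$ is orthogonal to $\mathbf 1$. Thus $\|v_t+g(U_t)\mathbf 1\|\ge\|v_t\|$.

If $\kappa=1/2$, call every $t$ *regular*. If $\kappa<1/2$, call $t$ regular when $U_t$ is alone in its cell and $\psi_t\ge1/\ell$. The number $n_0$ of irregular indices satisfies $\mathsf En_0\le Cn(n/p+1/\ell)\le Cn/\ell$.

For regular $t$ and $\kappa<1/2$, apply Proposition 1 twice to (A.10), once keeping $|y|$ and once keeping $\omega_t$. This gives

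$$\mathsf E(\mathcal L_t\mid\mathcal H)\le\min\left\{\frac{C\ell}{1+\|v_t\|},\ \frac{C\ell}{1+\delta\psi_t\nu}\right\}\le\frac{C\ell^2}{\nu+\|v_t\|}.$$

When $\kappa=1/2$ we have $\nu=1$, and the same bound follows from Assumption 5 and a single application. By Proposition 2(iii), with $\mathcal Q=\mathcal Q(w)$, the bound is at most $C\ell^5/\{\nu+\sqrt p\,d_{\mathcal Q}(U_t)\}$.

For irregular $t$, we simply use $\mathcal L_t\le C\le Cp/\{\nu+\sqrt p\,d_{\mathcal Q}(U_t)\}$. Multiplying over $t$, we obtain

$$\log\mathsf E\{\mathcal L(w)\mid\mathcal H\}\le-\Lambda(\mathcal Q(w))+Cn\log\ell+\ell n_0.$$

The last two terms are $o_P(p)$ and do not depend on $w$.

Let $\Omega_N$ be the set of $w\in\Omega$ with table $N$. Apply Markov's inequality to $\sum_{w\in\Omega_N}\mathcal L(w)$, and take a union bound over the at most $(p+1)^{K^2}$ tables. Uniformly in $N$,

$$\log\sum_{w\in\Omega_N}\mathcal L(w)\le pH(w\mid z)-\Lambda(\mathcal Q(w))+o_P(p),$$

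where the right-hand side is evaluated at any $w\in\Omega_N$. Subtract (A.12), and use (A.11) and $H(w)=H(z)$. We find

$$\frac1p\log\Pi(\Omega_N)\le-\left[I(z;w)-H(z^{\mathcal P})+\gamma\{q(\mathcal Q(w))-q(\mathcal P)\}\right]+o_P(1).\tag{A.13}$$

If $\mathcal Q(w)\ne\mathcal P$, Proposition 2(ii) shows that the bracket is at least $F_\gamma(\mathcal Q(w))-F_\gamma(\mathcal P)-o(1)$. This is bounded away from zero because $\gamma$ is not critical.

If $\mathcal Q(w)=\mathcal P$, the bracket equals $I(z;w\mid z^{\mathcal P})$, because $z^{\mathcal P}=w^{\mathcal P}$ is a function of either labelling.

Summing (A.13) over tables, we conclude that a draw $w$ from the posterior satisfies

$$I(z;w\mid z^{\mathcal P})\to0\quad\text{in probability}.\tag{A.14}$$

*Step 4: from a posterior draw to any estimator.* Fix $B\in\mathcal P$ and $k\in B$. Put

$$\xi_j=1\{z_j=k\}-(p_k/p_B)\,1\{z_j\in B\},$$

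and define $\xi'$ in the same way from the posterior draw $w$. Direct expansion gives $\xi^\top\xi'=N_{kk}-p_k^2/p_B$.

The information in (A.14) is the Kullback–Leibler divergence of $N/p$ from the table with entries $p_kp_{k'}/(p\,p_B)$ for $k,k'$ in a common block $B$, and zero otherwise. By Pinsker's inequality, $\xi^\top\xi'=o_P(p)$. Since $|\xi^\top\xi'|\le p$, it follows that $\mathsf E(\xi^\top\xi')^2=o(p^2)$.

Let $\Gamma=\mathsf E(\xi\xi^\top\mid\mathcal F,Y)$. Given $(\mathcal F,Y)$, the vectors $\xi$ and $\xi'$ are i.i.d., so the Frobenius norm satisfies $\mathsf E\|\Gamma\|_F^2=\mathsf E(\xi^\top\xi')^2$. The indicator vector $h$ of $\hat S$ is a function of $(\mathcal F,Y)$ with $\|h\|^2\le p$. Therefore

$$\mathsf E(h^\top\xi)^2=\mathsf E(h^\top\Gamma h)\le p\,\mathsf E\|\Gamma\|_F=o(p^2).$$

As $h^\top\xi=|\hat S\cap\mathcal C_k|-(p_k/p_B)|\hat S\cap\mathcal C_B|$, this proves (3.5). □

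**Proof of Corollary 1.** (i) Write $\mathcal P=\mathcal P(\gamma)$ and fix $J\ge2$. Let $w^J$ keep the $J$ largest clusters of $w$ and pool the rest, and put $I_J=I(z;w^J)$. Applying Theorem 3 to these $J+1$ sets, and using the uniform continuity of entropy on a fixed simplex, gives $I(z;w^J\mid z^{\mathcal P})=o_P(1)$. Hence $I_J\le H(\mathcal P)+o_P(1)$.

Each pooled cluster has proportion at most $1/J$, so their total proportion is at most $H(w)/\log J$. Thus $I(z;w)\le I_J+H(w)\log K/\log J$. Since $H(w)\ge I_J$,

$$\mathsf{NMI}(w)\le\frac{2I_J}{H(z)+I_J}+\frac{2\log K}{\log J}.$$

The first term is increasing in $I_J$. Letting $p\to\infty$ and then $J\to\infty$ proves (3.6). Equality for $\hat w$ follows from Theorem 2 and Remark 3.

(ii) The first claim follows from Theorems 1 and 2 and Remark 3. If $\gamma<\gamma^*$, supply extra observations, if necessary, to reach a non-critical $\gamma'\in[\gamma,\gamma^*)$. Then $\mathcal P(\gamma')\ne\mathcal O$, so the constant in (3.6) is less than one. The true partition has NMI equal to one, so any estimator equals it with probability tending to zero. □
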